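# On the Number of Conditional Independence Tests in Causal Discovery with Latent Confounders and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based methods recover causal structure from conditional independence tests. For a directed acyclic graph on $p$ observed variables, Franquesa Monés, Zhang and Uhler recently showed that $p^{\mathcal O(s)}$ tests suffice, where $s$ is the size of the largest clique that the data leave unoriented. With latent confounders or selection bias, the known bounds remain exponential in the degree, the in-degree or the size of the separating sets. Here, we give an algorithm for this general setting that learns the partial ancestral graph with $p^{\mathcal O(s+b)}$ tests, where $b$ is a given bound on the number of bidirected or undirected edges at a node. Directed edges, however many there are, do not enter the exponent. The result contains both the $p^{\mathcal O(s)}$ bound for directed acyclic graphs and the $p^{\mathcal O(d)}$ bound of `FCI+` for graphs of degree $d$. We also prove that the exponent is optimal up to a constant factor, and that the bound $b$ must be supplied in advance.

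## 1 Introduction

In most observational studies, some common causes are not measured and the sample is not drawn from the whole population. The conditional independence (CI) relations among the observed variables are then described by a *maximal ancestral graph* (MAG), which generalizes a directed acyclic graph (DAG) (Richardson and Spirtes, 2002). A MAG has bidirected edges, which arise from latent confounding, and undirected edges, which arise from selection. CI tests identify it up to Markov equivalence, and the equivalence class is represented by a *partial ancestral graph* (PAG).

The standard method for learning a PAG is `FCI` (Spirtes et al., 2000; Zhang, 2008), which can need exponentially many tests even on sparse graphs. `FCI+` (Claassen et al., 2013) needs $p^{\mathcal O(d)}$ tests on graphs with $p$ nodes and maximum degree $d$. A single hub makes this bound exponential.

For DAGs, the degree has turned out to be the wrong parameter. Franquesa Monés et al. (2026) showed that Greedy Ancestral Search (`GAS`) needs only $p^{\mathcal O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. Their guarantee requires the distribution to be faithful to a DAG, and one latent confounder can violate this.

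In this work, we remove that requirement. Let $s$ be the size of the largest clique of the PAG that carries no arrowhead. Let $b$ bound the number of bidirected or undirected edges at any node of the PAG. We present an algorithm, *Latent Ancestral Search* (`LAS`), that learns the PAG with $p^{\mathcal O(s+b)}$ tests. Taking $b=0$ gives the bound of `GAS`. Taking $b=d$ gives the bound of `FCI+`, because $s\le d+1$.

The gain can be exponential. Consider the MAG on $p=m+4\ge 6$ nodes with edges
$$t\to u\leftarrow t',\qquad u\to y_i\to v\quad(1\le i<m),\qquad u\to y_m\leftrightarrow v. \tag{1}$$
It is not Markov equivalent to any DAG. Its maximum degree is $p-2$, and every set that separates $u$ from $v$ has at least $p-5$ nodes. Yet $s=b=1$.

Two facts that underlie `GAS` fail for MAGs. First, in a DAG, a topological order reduces each adjacency to one test. In (1) it does not, since one must also find the node $y_m$ to leave out of the conditioning set. Second, in a DAG, any edge that can be oriented can be oriented from the ancestors of its endpoints. In a MAG, the evidence may involve distant nodes. A search that starts at the sources can therefore meet large cliques that look unoriented even though $s=1$. We show that such cliques can be crossed before they are oriented, using separating sets that have already been found.

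### 1.1 Related works

For DAGs, Shiragur et al. (2024) introduced the strategy of learning sets closed under ancestors, and Zhang et al. (2024) showed that $s$ governs the cost of testing a given equivalence class. `GAS` builds on both, and it is the starting point of this work.

With latent variables, the closest result is `FCI+`. `L-MARVEL` (Akbari et al., 2021) needs a number of tests that is polynomial in $p$ and exponential in a parameter at least as large as the in-degree. Its bound is better than ours when that parameter is small. The algorithm of Meek and Sadeghi (2026) covers a wider family of graphs, with an exponent given by a bound on the separating sets. All three guarantees are exponential on (1). `RFCI` (Colombo et al., 2012) saves tests but need not return the PAG.

We use several earlier ideas. Reading ancestral relations from minimal separating sets is the basis of Claassen and Heskes (2011). Our working graph is the graph that Bernstein et al. (2020) attach to a partial order, here attached to a preorder. The closure operation of Section 4.1 and Lemma 12 are essentially the hierarchy of separating sets in `FCI+`, for which we include a short proof. Our lower bounds hide a conditioning set from the algorithm, as do those of Zhang et al. (2024) and Franquesa Monés et al. (2026). The main new steps are Lemmas 10 and 11.

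### 1.2 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 presents the algorithm, Section 5 proves the lower bounds, and Section 6 discusses limitations. Deferred proofs are in the appendices.

## 2 Preliminaries

### 2.1 Graph definitions

Let $\mathcal G$ be a graph on a set $V$ of $p\ge2$ nodes. Each pair of nodes has at most one edge, which is directed ($\to$), bidirected ($\leftrightarrow$) or undirected ($-$). We write $x\sim y$ for adjacency, and $x\ast\!\!\to y$ for an edge with an arrowhead at $y$. The parents of $x$ form $\mathrm{Pa}(x)$. Its *spouses*, the nodes $y$ with $x\leftrightarrow y$, form $\mathrm{Sp}(x)$.

A node $x$ is *anterior* to $y$ if $x=y$ or some path leads from $x$ to $y$ along undirected edges and forward directed edges. We write $\mathrm{Ant}[X]$ for the set of nodes anterior to a member of $X$, and $\mathrm{Des}[X]$ for $X$ together with its descendants. A set $X$ is a *prefix set* if $\mathrm{Ant}[X]=X$.

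Let $V_0$ be the set of endpoints of undirected edges. The graph is *ancestral* if no arrowhead points into $V_0$, and $y\ast\!\!\to x$ implies $x\notin\mathrm{Ant}[y]$. Thus an edge between $x$ and $y$ has a tail at $x$ exactly when $x\in \mathrm{Ant}[y]$. For $x\notin V_0$, we have $x\in\mathrm{Ant}[y]$ exactly when $y\in\mathrm{Des}[x]$.

An interior node of a path or walk is a *collider* if both of its edges have an arrowhead at it. A *collider path* is a path whose interior nodes are all colliders. A single edge is one. A collider path between $x$ and $y$ is *inducing* if it lies in $\mathrm{Ant}[x,y]$.

### 2.2 Markov equivalence classes

A path is *active* given $Z$ if its non-colliders lie outside $Z$ and its colliders lie in $\mathrm{Ant}[Z]$. Two nodes are *m-separated* by $Z$ if no path between them is active. A MAG is an ancestral graph in which every non-adjacent pair can be m-separated.

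We assume that the observed distribution is Markov and faithful to a MAG $\mathcal G$, and that CI tests are answered without error. We write $x\perp y\mid Z$ for independence given $Z\setminus\{x,y\}$. The *augmented graph* of a prefix set $A$ is the undirected graph on $A$ that joins two nodes when a collider path within $A$ connects them. We use two results of Richardson and Spirtes (2002).

- **(F1)** $x\perp y\mid Z$ if and only if $Z\setminus\{x,y\}$ separates $x$ from $y$ in the augmented graph of $\mathrm{Ant}[Z\cup\{x,y\}]$.
- **(F2)** Two nodes of a MAG that are joined by an inducing path are adjacent.

For $x\notin V_0$, let
$$R(x)=V\setminus\mathrm{Des}[\{x\}\cup\mathrm{Sp}(x)].$$
This is a prefix set, and it contains $V_0$ and $\mathrm{Ant}[x]\setminus\{x\}$. The only edges between $x$ and $R(x)$ come from the parents of $x$. The following local Markov properties are immediate from (F1).

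- **(F3)** If $x\notin V_0$ and $\mathrm{Pa}(x)\subseteq Z\subseteq R(x)$, then $x\perp z\mid Z$ for every $z\in R(x)\setminus \mathrm{Pa}(x)$.
- **(F4)** If $x\in V_0$, its undirected neighbors separate it from every non-adjacent node outside $\mathrm{Des}[x]$.

MAGs with the same m-separations form a Markov equivalence class $[\mathcal G]$. The PAG $\mathcal P(\mathcal G)$ has their common skeleton. It shows an arrowhead or a tail wherever all members agree, and a circle elsewhere. We use two results of Zhang (2008), and a third that is stated in Appendix A.

- **(F5)** Given the skeleton and one separating set for each non-adjacent pair, the `FCI` orientation rules return $\mathcal P(\mathcal G)$.
- **(F6)** Some member of $[\mathcal G]$ has no bidirected or undirected edges other than those of $\mathcal P(\mathcal G)$.

An *unoriented clique* is a clique of $\mathcal P(\mathcal G)$ none of whose edges has an arrowhead. We write $s\ge 1$ for the size of the largest one. The *latent degree* of $\mathcal P(\mathcal G)$ is the largest number of edges of type $\leftrightarrow$ or $-$ at one node. Edges that carry a circle are not counted. By (F6), the latent degree is zero exactly when $[\mathcal G]$ contains a DAG. In that case the PAG has the same arrowheads as the essential graph, so $s$ is the parameter of `GAS`.

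## 3 Main results

**Theorem 1.** *Let $\mathcal G$ be a MAG on $p$ nodes, and let $b$ be an upper bound on the latent degree of $\mathcal P(\mathcal G)$. Given $b$, Algorithm 1 outputs $\mathcal P(\mathcal G)$ using $p^{\mathcal O(s+b)}$ CI tests. It is deterministic and is not given $s$. It finds the skeleton and the separating sets in time $p^{\mathcal O(s+b)}$.*

Both terms in the exponent are necessary, even for randomized algorithms that may test the independence of sets of variables.

**Theorem 2.** *Let $s\ge1$, $b\ge0$ and $p\ge\max\{6,2s+2\}$. Suppose that an algorithm accesses the distribution only through CI tests. Suppose also that it outputs the PAG with probability at least $2/3$ whenever the unoriented cliques have size at most $s$ and the latent degree is at most $b$. Then its worst-case number of tests is at least*
$$\frac13\max\left\{\sum_{j=0}^{b}\binom{p-4}{j},\ \frac1p\binom{\lceil p/2\rceil}{s-1}\right\}.$$
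*The first bound holds on one fixed DAG whose essential graph is fully directed.*

For fixed $s$ and $b$, this is $\Omega(p^{\max\{b,\,s-2\}})$. Hence the exponent in Theorem 1 is optimal up to a constant factor. Taking $b=p$ shows why the algorithm has to be given $b$.

**Corollary 3.** *For $p\ge6$, an algorithm that is correct on all MAGs needs $\Omega(2^p)$ CI tests on a DAG with $s=1$ and latent degree $0$.*

### 3.1 Outline of methods

**Upper bound.** We maintain a preorder that contains the anterior relation, and a working graph that contains the skeleton. Any separating set for an edge of the working graph lets us shrink the preorder. This can happen at most $p^2$ times. It therefore suffices to find one such set whenever the working graph has a false edge.

To find it, we show that parent sets have short descriptions. Suppose that the nodes before $v$ in a suitable order have been dealt with. Then $\mathrm{Pa}(v)$, whatever its size, is determined by the current state and $\mathcal O(s+b)$ node names. The description has two parts. The first gives a superset of $\mathrm{Pa}(v)$ that consists of earlier nodes. The second removes from it the spouses of $v$ and their descendants, at the cost of two names per spouse. The algorithm tries every description.

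**Lower bound.** For $b$, we hide which of the nodes $y_i$ in (1) are spouses of $v$. For $s$, we relabel at random a nearly complete DAG that has few separating sets, none of them very small or very large.

## 4 Upper bound

The proofs of Lemmas 4 and 10–13 are in Appendix B.

### 4.1 Learning a preorder

**Lemma 4.** *Let $x\perp y\mid Z$, where $x,y\notin Z$.*

1. *If deleting any single node from $Z$ destroys the independence, then $Z\subseteq\mathrm{Ant}[x,y]$.*
2. *Let $A\supseteq Z\cup\{x,y\}$ be a prefix set. If adding any single node of $A\setminus(Z\cup\{x,y\})$ to $Z$ destroys the independence, then $Z\cup\{x,y\}$ is a prefix set.*

To *shrink* a separating set is to delete nodes one at a time until the hypothesis of part 1 holds. To *grow* it within $A$ is to add nodes until the hypothesis of part 2 holds. Each operation takes $\mathcal O(p^2)$ tests.

A preorder $\preceq$ on $V$ is *valid* if $x\in\mathrm{Ant}[y]$ implies $x\preceq y$, in every member of $[\mathcal G]$. The preorder that relates all pairs is valid. We write $x\prec y$ if $x\preceq y$ and $y\not\preceq x$. Nodes with $x\preceq y\preceq x$ lie in the same *class*. For a valid preorder, the set
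$$P[x,y]=\{z: z\preceq x\text{ or }z\preceq y\}$$
is a prefix set.

**Definition 5 (Working graph).** Given a valid preorder, let $H$ be the undirected graph in which $x\sim_H y$ if and only if $x\not\perp y\mid P[x,y]$. Write $N(x)$ for the neighbors of $x$ in $H$, and let $N[x]=N(x)\cup\{x\}$. For each pair $x\not\sim_H y$, let $\mathrm{Sep}(x,y)$ be the result of shrinking $P[x,y]\setminus\{x,y\}$. The *closure* $\mathrm{cl}(X)$ is the smallest superset of $X$ that contains $\mathrm{Sep}(x,y)$ for all of its pairs $x\not\sim_H y$.

By Lemma 4, $\mathrm{cl}(X)\subseteq\mathrm{Ant}[X]$. A collider path is active given any set that contains its interior. This gives a rule that we use throughout:

> $(\star)$ If a collider path between $x$ and $y$ lies in $P[x,y]$, then $x\sim_H y$.

In particular, $H$ contains the skeleton of $\mathcal G$.

**Lemma 6.** *Given $x\sim_H y$ and a set $Z$ with $x\perp y\mid Z$, a strictly smaller valid preorder can be found with $\mathcal O(p^2)$ tests.*

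*Proof.* Shrink $Z$, which places it inside $P[x,y]$, and then grow it within $P[x,y]$. By Lemma 4, the resulting set $A=Z\cup\{x,y\}$ is a prefix set in every member of $[\mathcal G]$. Since $x\sim_H y$, we have $A\ne P[x,y]$.

Delete every relation $z\preceq a$ with $z\notin A$ and $a\in A$. The result is an intersection of two valid preorders, so it is a valid preorder. It is strictly smaller, because a node of $P[x,y]\setminus A$ loses its relation to $x$ or to $y$. ∎

### 4.2 Listing parent sets

Fix a valid preorder and an integer $\ell\ge1$, which is our current guess for $s$. Put
$$g=2b+1,\qquad L=\ell+12g.$$

**Definition 7 (The list $\mathcal L(v)$).** A *description* for a node $v$ consists of:

- a set $T$ of at most $L+b+1$ nodes;
- a set $X$ that is empty or equals $\mathrm{Sep}(y,w)\cap N(w)$ for some pair $y\not\sim_H w$;
- a set $Y$ of at most $b$ nodes, and a node $k_y$ for each $y\in Y$.

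It determines the sets
$$
\begin{aligned}
Z_0&=\{x:x\prec v\}\cup X\cup T,\\
C_y&=\{c\in N(y)\setminus Y: y\preceq c\}\setminus\{c\in N(v)\cap N[k_y]: k_y\not\prec c\}\qquad(y\in Y),\\
Z&=\{x\in Z_0\setminus (Y\cup\{v\}):\ \mathrm{cl}(\{x,y\})\cap C_y=\varnothing\text{ for all }y\in Y\},\\
Q&=\{z\in Z: v\not\perp z\mid Z\}.
\end{aligned}
$$
The list $\mathcal L(v)$ consists of all sets $Q$ that arise in this way, together with all sets of at most $b$ nodes.

In the intended description, $Z_0$ is a superset of $\mathrm{Pa}(v)$, the set $Y$ consists of spouses of $v$, and $C_y$ stands in for the children of $y$. A description names $\mathcal O(\ell+b)$ nodes. So the lists have size $p^{\mathcal O(\ell+b)}$ and can be computed with $p^{\mathcal O(\ell+b)}$ tests.

**Definition 8 (Stability).** The preorder is *$\ell$-stable* if, for every ordered pair $u\sim_H v$,

1. $u\not\perp v\mid Q$ for all $Q\in\mathcal L(v)$, and
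2. $u\not\perp v\mid \mathrm{cl}(\{u,v\}\cup Q\cup Q'\cup W)$ for all $Q\in\mathcal L(v)$, all $Q'\in\mathcal L(u)$ and all $W$ with $|W|\le 2b$.

**Theorem 9.** *If $\ell\ge s$ and the preorder is valid and $\ell$-stable, then $H$ is the skeleton of $\mathcal G$.*

The tests depend only on $[\mathcal G]$, so for the proof we take $\mathcal G$ to be the member given by (F6). Every node then has at most $b$ bidirected or undirected edges, and every bidirected edge of $\mathcal G$ appears in the PAG.

Order the classes by a linear extension of $\prec$. Within each class, put the nodes of $V_0$ first and the others in topological order. The words *earlier*, *first* and *last* refer to this order, which the algorithm does not know. If $v\notin V_0$, the nodes before $v$ form a prefix set, and every edge between $v$ and an earlier node has an arrowhead at $v$.

Call an initial segment $U$ of the order *settled* if it has the following two properties.

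- **(I1)** Two nodes of $U$ are adjacent in $H$ only if they are adjacent in $\mathcal G$.
- **(I2)** Every $x\in U\setminus V_0$ satisfies $\mathrm{Pa}(x)\in\mathcal L(x)$ and $N(x)\cap R(x)=\mathrm{Pa}(x)$.

In the next two lemmas, $v\notin V_0$, and the set $U$ of nodes before $v$ is settled.

**Lemma 10.** *If $\ell\ge s$, then $T$ and $X$ can be chosen so that $\mathrm{Pa}(v)\subseteq Z_0\subseteq U$.*

**Lemma 11.** *If $\mathrm{Pa}(v)\subseteq Z_0\subseteq U$, then $Y$ and the nodes $k_y$ can be chosen so that $\mathrm{Pa}(v)\subseteq Z\subseteq R(v)$.*

The third lemma handles non-adjacent pairs that neither parent set separates.

**Lemma 12.** *Let $u\not\sim v$, and let $\{u,v\}\subseteq Z\subseteq\mathrm{Ant}[u,v]$. Suppose that $Z$ contains every node of $\mathrm{Ant}[u,v]$ that is adjacent to $u$ or $v$. Suppose also that every other non-adjacent pair in $Z$ has a separating set contained in $Z$. Then $u\perp v\mid Z$.*

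*Proof of Theorem 9.* We show by induction that every initial segment is settled. Then (I1) for $V$ proves the theorem. Let $U$ be settled, and let $v$ be the next node.

Suppose that $v\in V_0$. Its set of undirected neighbors has size at most $b$, so this set belongs to $\mathcal L(v)$. By (F4), it separates $v$ from every non-adjacent node of $U$. Stability gives (I1) for $U\cup\{v\}$, and (I2) says nothing about $v$.

Now suppose that $v\notin V_0$. Lemmas 10 and 11 give a description with $\mathrm{Pa}(v)\subseteq Z\subseteq R(v)$. By (F3), its set $Q$ equals $\mathrm{Pa}(v)$. By (F3) again, $Q$ separates $v$ from each node of $R(v)\setminus\mathrm{Pa}(v)$. The first stability condition therefore gives (I2) for $v$.

Suppose that (I1) fails, and let $u\in U$ be the first node with $u\sim_H v$ and $u\not\sim v$. By (I2), $u\notin R(v)$. So $u\notin V_0$, and neither of $u,v$ is anterior to the other. The neighbors of $u$ and $v$ in $\mathrm{Ant}[u,v]$ are thus their parents and a set $W$ of at most $2b$ spouses.

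Every other non-adjacent pair in $\mathrm{Ant}[u,v]$ is non-adjacent in $H$. For pairs inside $U$, this is (I1). For a pair $\{v,x\}$ with $x\in\mathrm{Ant}[v]$, it is (I2). For a pair $\{v,x\}$ with $x\in\mathrm{Ant}[u]\setminus\{u\}$, it holds by the choice of $u$.

Lemma 12 now shows that $\mathrm{cl}(\{u,v\}\cup\mathrm{Pa}(u)\cup\mathrm{Pa}(v)\cup W)$ separates $u$ from $v$. This contradicts the second stability condition. ∎

### 4.3 Learning the partial ancestral graph via `LAS`

It remains to recognize when $\ell$ has reached $s$. Let $\Rightarrow$ be the smallest transitive relation on $V$ that obeys the following rule for all pairs $y\not\sim_H a$:

> If $c\in\mathrm{Sep}(y,a)$, and either $c\not\preceq y$ or $y\Rightarrow c$, then $c\Rightarrow a$.

This relation can be computed in polynomial time with no tests. Call an edge of $H$ *open* if its endpoints lie in one class and are not related by $\Rightarrow$ in either direction.

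**Lemma 13.** *Every edge of $\mathcal P(\mathcal G)$ without an arrowhead is open. If $H$ is the skeleton of $\mathcal G$, then no other edge is open.*

> **Algorithm 1: Latent Ancestral Search (`LAS`)**
>
> **Input:** CI tests and a bound $b$ on the latent degree.
> **Output:** $\mathcal P(\mathcal G)$.
>
> 1. Let $\preceq$ relate all pairs of nodes, and set $\ell\leftarrow1$.
> 2. Compute $H$, the sets $\mathrm{Sep}(x,y)$ and the lists $\mathcal L(v)$.
> 3. Perform the tests of Definition 8. If one reports independence, update $\preceq$ by Lemma 6 and go to step 2.
> 4. If some $\ell+1$ nodes are pairwise joined by open edges, increase $\ell$ by one and go to step 2.
> 5. Apply the `FCI` orientation rules to $H$ and the sets $\mathrm{Sep}(x,y)$, and return the result.

*Proof of Theorem 1.*

**Correctness.** The preorder stays valid by Lemma 6, and it is $\ell$-stable whenever step 4 is reached. When step 5 is reached, the first part of Lemma 13 gives $s\le\ell$. By Theorem 9, $H$ is then the skeleton. By (F5), the output is $\mathcal P(\mathcal G)$.

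**Number of CI tests.** Suppose that step 4 is reached with $\ell=s$. Then $H$ is the skeleton, and the second part of Lemma 13 shows that the algorithm moves to step 5. So $\ell$ never exceeds $s$. The preorder changes at most $p^2$ times, so step 2 is executed at most $p^2+s$ times. Each pass through steps 2–4 takes $p^{\mathcal O(s+b)}$ tests and time. Step 5 needs no tests. ∎

## 5 Lower bound

Two sets are m-separated by $C$ exactly when every pair of their members is. It therefore suffices to determine the separating sets of pairs.

*Proof of Theorem 2.*

**The first bound.** Let $Y$ be a set of $p-4\ge2$ nodes, and let $t,t',u,v$ be the other nodes. All the graphs below contain $t\to u\leftarrow t'$ and the edges $u\to y$ for $y\in Y$.

- The DAG $\mathcal G_0$ also has $u\to v$, and $y\to v$ for all $y\in Y$.
- For $W\subseteq Y$, the graph $\mathcal G_W$ also has $y\to v$ for $y\in W$, and $y\leftrightarrow v$ for $y\in Y\setminus W$.

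These graphs are ancestral. The table shows when a set $C$ separates each pair that is non-adjacent in $\mathcal G_W$. Here $y,y'\in Y$, and $t'$ behaves like $t$.

| Pair | In $\mathcal G_0$ | In $\mathcal G_W$ |
|---|---|---|
| $t,t'$ | $C=\varnothing$ | $C=\varnothing$, or $C=\{v\}$ and $W=\varnothing$ |
| $t,y$ | $u\in C$ | $u\in C$ |
| $y,y'$ | $u\in C$ and $v\notin C$ | $u\in C$ and $v\notin C$ |
| $t,v$ | $u\in C$ | $u\in C$ or $C\cap Y=W$ |
| $u,v$ | never | $C\cap Y=W$ |

So $\mathcal G_W$ is a MAG, and a test distinguishes it from $\mathcal G_0$ only if $C\cap Y=W$.

In all of these graphs, every edge has an arrowhead in the PAG. The edges into $u$, and those between $Y$ and $v$, lie in unshielded colliders. The edges out of $u$ are then oriented by the first `FCI` rule. Hence the unoriented cliques have size one. The latent degree is $0$ for $\mathcal G_0$, and at most $|Y\setminus W|$ for $\mathcal G_W$.

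Let $|Y\setminus W|\le b$. The algorithm outputs $\mathcal P(\mathcal G_0)$ with probability at least $2/3$ on $\mathcal G_0$, and with probability at most $1/3$ on $\mathcal G_W$. So on $\mathcal G_0$ it performs a test with $C\cap Y=W$ with probability at least $1/3$. Summing over $W$ bounds its expected number of tests on $\mathcal G_0$.

**The second bound.** For $s=1$ it follows from the first, so let $n=s-1\ge1$. Choose the largest $r$ with $q:=r(n+2)+n\le p$. Then $r\ge1$ and $q\ge p/2$. Arrange $q$ nodes in the order
$$K_1,\ u_1,v_1,\ K_2,\ u_2,v_2,\ \dots,\ K_r,\ u_r,v_r,\ K_{r+1},\qquad |K_i|=n.$$
Include every forward edge among them except the edges $u_i\to v_i$. Leave the other $p-q$ nodes isolated.

Every node after $v_i$ in this list is a common child of $u_i$ and $v_i$. So the collider rule and the third `FCI` rule put an arrowhead on every edge from $K_i\cup\{u_i,v_i\}$ to a later node. The unoriented cliques therefore have size at most $s$, and the latent degree is $0$. Among the $q$ nodes, the only set that separates $u_i$ from $v_i$ is the set of nodes before $u_i$. Its size lies between $n$ and $q-n$.

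Relabel the $q$ nodes uniformly at random. Suppose that the algorithm never performs more than $\tau$ tests on these graphs, and fix its random bits. Consider the reference run in which the $q$ nodes are treated as a complete graph, stopped after $\tau$ tests. Each of its tests has a different answer on the random graph with probability at most $r/\binom qn\le p/\big(2\binom qn\big)$.

The output of the reference run, if there is one, is correct with probability at most $1/2$, because the skeleton is uniform over at least two possibilities. Averaging over the random bits gives
$$\frac23\le\frac12+\frac{\tau p}{2\binom qn}.$$
Hence $\tau\ge\binom qn/(3p)$. ∎

## 6 Discussion

We have shown that the worst-case number of CI tests needed to learn a PAG has an exponent of order $s+b$. The exponent is determined by the cliques that the data cannot orient and by the edges that only confounding or selection can explain. The number of parents or children of a node plays no role.

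**Limitations and future work.** The analysis assumes faithfulness and exact tests. Like `GAS`, the algorithm uses large conditioning sets, which are costly with finite samples. Our exponent is $2s+\mathcal O(b+1)$ with large constants that we have not optimized, and we have not implemented the algorithm. The lower bounds are worst-case statements, whereas the $2^{\Omega(s)}$ bound of Franquesa Monés et al. (2026) applies to every DAG. The exact exponent, and the cost of learning each individual PAG, are not determined here.

## Appendix A: Orientation rules

The `FCI` rules R0–R4 are sound and produce every arrowhead of the PAG (Ali et al., 2005; Zhang, 2008). We use this result in the following form.

**Proposition 14.** *The arrowheads of $\mathcal P(\mathcal G)$ can be listed so that, for each arrowhead $c\ast\!\!\to a$, one of the following configurations is present in $\mathcal G$.*

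- **(A0)** *$c\ast\!\!\to a\leftarrow\!\!\ast\, y$, with $y\not\sim c$.*
- **(A1)** *$y\ast\!\!\to c\to a$, with $y\not\sim a$, where the arrowhead at $c$ is listed earlier.*
- **(A2)** *$c\to z\ast\!\!\to a$ or $c\ast\!\!\to z\to a$, where both arrowheads are listed earlier.*
- **(A3)** *$y\ast\!\!\to a\leftarrow\!\!\ast\, y'$, with $y\not\sim y'$, where $c$ is a non-collider on the path $y,c,y'$.*
- **(A4)** *A collider path $\theta,\dots,\alpha,a,\gamma$ with $\theta\not\sim\gamma$, $a\leftrightarrow\gamma$ and $c\in\{\alpha,\gamma\}$. There is at least one node strictly between $\theta$ and $a$, and all such nodes are parents of $\gamma$.*

Rule R4 can also place an arrowhead at $\gamma$. That arrowhead is covered by (A2) with $z=\alpha$.

## Appendix B: Omitted proofs of upper bound

### B.1 Proof of Lemma 4

For part 1, take a topological order that begins with $V_0$. Suppose that $Z\setminus\mathrm{Ant}[x,y]$ is nonempty, and let $z$ be its last node.

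If $z\notin V_0$, then $z$ is anterior to no other node of $Z\cup\{x,y\}$. Deleting $z$ from $Z$ replaces the augmented graph in (F1) by a subgraph that does not contain $z$. So the separation persists.

If $z\in V_0$, then $Z\setminus\mathrm{Ant}[x,y]\subseteq V_0$. The set $\mathrm{Ant}[Z\cup\{x,y\}]$ then consists of $\mathrm{Ant}[x,y]$ and some undirected components that have no edges to it. The node $z$ lies in one of these components, so again it can be deleted. Both cases contradict the hypothesis.

For part 2, any node of $\mathrm{Ant}[Z\cup\{x,y\}]$ outside $Z\cup\{x,y\}$ lies in $A$. Adding it to $Z$ leaves the augmented graph unchanged, so the separation persists. Hence there is no such node. ∎

### B.2 Proof of Lemma 10

Let $B$ be the class of $v$, and let $B'=(B\cap U)\setminus V_0$. By $(\star)$ and (I1):

> **(O)** If $q\ast\!\!\to w\leftarrow\!\!\ast\, q'$, where $q,q'\in U$ are distinct and $q,w\in B$, then $q\sim q'$.

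For $w\in B'$, define
$$F(w)=\{w\}\cup\{x: x\sim w,\ x\preceq w,\ x\text{ is earlier than }w\}.$$
This set contains $\mathrm{Pa}(w)$. A *run* is an increasing sequence $w_1,\dots,w_n$ in $B'$ with $F(w_i)=F(w_{i-1})\cup\{w_i\}$ for all $i\ge2$. Given a run, write $F_0=F(w_1)\setminus\{w_1\}$ and $F=F(w_n)$. Give $w_i$ the *index* $i$, and give the nodes of $F_0$ the index $0$. A spouse of $w_i$ is *external* if it lies outside $F$.

Each $w_i$ is adjacent to all other nodes of $F$, and its edges to nodes of smaller index have arrowheads at $w_i$. Its parents lie in $F$, and $x\preceq w_i$ for all $x\in F$. We need one more property:

> **(D)** If $x\in F$ has index at most $j-g$, then $x\to w_j$.

Indeed, at least $2b$ nodes of the run lie strictly between $x$ and $w_j$. If $x\leftrightarrow w_j$, then at most $2b-2$ of them are spouses of $x$ or $w_j$. Any other one gives $x\to w_i\to w_j$, which is impossible for spouses. In particular, a spouse of $w_j$ in $F$ has an index that differs from $j$ by less than $g$.

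We first show that a long run has an external spouse.

**Lemma 15.** *In a run of length $L$, some $w_l$ with $g\le l\le \ell+6g$ has an external spouse.*

*Proof.* Suppose not. Then all parents and spouses of these nodes lie in $F$. Let $J=[5g,\,5g+\ell]$.

We claim that some $w_i$ with $i\in J$ has a spouse. Otherwise, these $\ell+1$ nodes form a complete DAG and have the same parents outside it. Reorder them arbitrarily. The graph stays acyclic and the anterior relations among the other nodes do not change, since a directed path through the group can enter it at the node where it leaves. So the new graph is ancestral.

Now replace each bidirected edge by a latent common parent, and each undirected edge by a common child that is conditioned on. This turns m-separation into d-separation (Richardson and Spirtes, 2002). The two resulting DAGs have the same skeleton and v-structures, so the reordered graph belongs to $[\mathcal G]$. The group is therefore an unoriented clique of size $\ell+1>s$. This proves the claim.

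By the claim and (D), there is an edge $w_i\leftrightarrow w_j$ with $i<j$ such that $[i,j]$ meets $J$. Choose one with $j-i$ as large as possible. Then
$$4g<i\le \ell+5g,\qquad 5g\le j<\ell+6g.$$
This edge is bidirected in the PAG. We apply Proposition 14 to its arrowhead at $a=w_i$, with $c=w_j$, and rule out each configuration.

- (A0) The node $y$ lies in $F$, so it is adjacent to $c$.
- (A1) The edge between $c$ and $a$ would be directed.
- (A2) The node $z$ is either a child of $c$ and a spouse of $a$, or a spouse of $c$ and a parent of $a$. In both cases $z\in F$, and by (D) it belongs to the run. This contradicts the maximality of $j-i$.
- (A3) The nodes $y,y'$ lie in $F$ and are non-adjacent, so both lie in $F_0$. Then $c$ is a collider between them.

In (A4), $\gamma$ is a spouse of $a$, so $\gamma=w_m$ with $3g<m<\ell+6g$. Since $\theta\not\sim\gamma$, we have $\theta\notin F$. Let $z$ be the node after $\theta$ on the path. It is a parent of $\gamma$, so it lies in $F$ and has index less than $m$. As $\theta$ is a parent or spouse of $z$ outside $F$, the index of $z$ is in fact less than $g$.

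The node $\gamma$ and all its spouses lie in $F$ and have index greater than $2g$. By (D), they are children of $z$. Since $\theta\notin\mathrm{Des}[z]$, we get $\theta\in R(\gamma)$, and (I2) gives $\theta\not\sim_H\gamma$. But the interior of the collider path lies in $F$, which contradicts $(\star)$. ∎

An external spouse need not belong to $U$, and we may know nothing about its ancestors. It nevertheless yields a separating set that records all of $F_0$.

**Lemma 16.** *For a run of length $L$, there is a pair $y\not\sim_H w_j$ with $F_0\subseteq\mathrm{Sep}(y,w_j)\cap N(w_j)\subseteq U$.*

*Proof.* Let $y_0$ be an external spouse of $w_l$, as in Lemma 15. Let $y$ be the first node of $\mathrm{Ant}[y_0]$ that is an external spouse of some $w_i$ with $i\ge l$, and fix such an $i$. Then $y\notin\mathrm{Des}[w_t]$ for both $t=l$ and $t=i$.

*Claim.* If $t\in\{l,i\}$ and $t+3g\le L$, then some $j\in[t+2g,\,t+3g)$ satisfies $y\in R(w_j)$ and $y\not\sim_H w_j$.

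Since $g>b$, we can choose $j$ in this range so that $w_j$ is not a spouse of $y$. By (D), $w_j$ and its spouses in $F$ are children of $w_t$, so none of them is anterior to $y$. No external spouse of $w_j$ is anterior to $y$, by the choice of $y$. Hence $y\in R(w_j)$. As $y\notin F$, it is not a parent of $w_j$, and (I2) proves the claim.

First apply the claim with $t=l$. If $i>j$, then the path $w_j\ast\!\!\to w_i\leftrightarrow y$ contradicts $(\star)$. So $i<l+3g$, and $i+3g\le \ell+12g=L$.

Now apply the claim with $t=i$ to obtain a new index $j$. The path $y\leftrightarrow w_i\to w_j$ forces $w_i\in\mathrm{Sep}(y,w_j)$. Since $i\ge g$, each $q\in F_0$ lies on a path
$$y\leftrightarrow w_i\leftarrow q\to w_j,$$
which then forces $q\in\mathrm{Sep}(y,w_j)$. Also $q\in N(w_j)$, so the first inclusion holds.

For the second, Lemma 4 gives $\mathrm{Sep}(y,w_j)\subseteq\mathrm{Ant}[y,w_j]\setminus\{w_j\}\subseteq R(w_j)$. By (I2), its intersection with $N(w_j)$ lies in $\mathrm{Pa}(w_j)\subseteq U$. ∎

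*Proof of Lemma 10.* The set $\{x:x\prec v\}$ lies in $U$ and contains $\mathrm{Pa}(v)\setminus B$. So we need $X,T\subseteq U$ whose union contains $\mathrm{Pa}(v)\cap B$.

By (O), $\mathrm{Pa}(v)\cap B$ is a clique. If it lies in $V_0$, its edges are undirected and it has at most $b+1$ nodes. In that case, take it as $T$ and let $X=\varnothing$.

Otherwise, the last parent $w$ of $v$ lies in $B'$, and (O) gives $\mathrm{Pa}(v)\subseteq F(w)$. Take a longest run $w_1,\dots,w_n=w$ with $n\le L$, and put its nodes in $T$. It remains to cover $F_0\cap B$.

*Case 1: $n=L$.* Take $X$ from Lemma 16.

*Case 2: $n<L$ and $F_0\cap B\subseteq V_0$.* By (O), this set is a clique, so it has at most $b+1$ nodes. Add it to $T$ and let $X=\varnothing$.

*Case 3: $n<L$ and $F_0\cap B\not\subseteq V_0$.* The last node $w'$ of $F_0$ lies in $B'$, and (O) gives $F_0\subseteq F(w')$. The run cannot be extended, so there is a node $y\in F(w')\setminus F_0$. This node is earlier than $w_1$ and satisfies $y\preceq w_1$. Hence $y\not\sim w_1$, and (I1) gives $y\not\sim_H w_1$.

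Let $q\in F_0\cap B$. It is adjacent to $y$, either because $q=w'$ or by (O) applied at $w'$. By $(\star)$, it is a non-collider on the path $y,q,w_1$. So $q\in\mathrm{Sep}(y,w_1)$. Take $X=\mathrm{Sep}(y,w_1)\cap N(w_1)$, which lies in $\mathrm{Ant}[y,w_1]\subseteq U$. ∎

### B.3 Proof of Lemma 11

Take $Y=\mathrm{Sp}(v)\cap U$. For $y\in Y$, let
$$K_y=\{y\}\cup\{k\in U\cap\mathrm{Ant}[v,y]:\ k\ast\!\!\to y\text{ and }y\preceq k\}.$$
By $(\star)$ and (I1), $K_y$ is a clique. Applying $(\star)$ to the paths $k\ast\!\!\to y\leftrightarrow v$ shows that $K_y\subseteq N(v)$. Let $k_y$ be the last node of $K_y$. Then every $k\in K_y$ lies in $N(v)\cap N[k_y]$ and satisfies $k_y\not\prec k$. Hence $K_y\cap C_y=\varnothing$.

**Step 1: Every parent $q$ of $v$ lies in $Z$.** Suppose that $c\in\mathrm{cl}(\{q,y\})\cap C_y$ for some $y\in Y$. Then $c\in\mathrm{Ant}[q,y]\subseteq U$, and $c\sim y$ by (I1). Since $y$ is not anterior to $q$, the node $c$ is not a child of $y$. So $c\ast\!\!\to y$, and $c\in K_y$. This is a contradiction.

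**Step 2: For $y\in Y$, every child $c\in U\setminus Y$ of $y$ lies in $C_y$.** Suppose not, and write $k=k_y$. Then $c\sim_H v$, $c\in N[k]$ and $k\not\prec c$. No member of $K_y$ is a child of $y$, so $c\ne k$, and $c\sim k$ by (I1).

The node $c$ is earlier than $v$, is not a spouse of $v$, and is not anterior to $v$. So $c\not\sim v$. By (I2) for $c$, we have $v\notin R(c)$. Therefore $c$ has a spouse $e\in\mathrm{Ant}[v]\setminus\{v\}\subseteq U$.

We show that $e\not\sim y$. An edge $y\to e$ would make $y$ anterior to its spouse $v$. An edge $e\to y$ would make $e$ anterior to its spouse $c$. An edge $e\leftrightarrow y$ would give the inducing path $c\leftrightarrow e\leftrightarrow y\leftrightarrow v$, contrary to (F2). Now (I1) and $(\star)$, applied to $y\to c\leftrightarrow e$, give
$$c\not\preceq y\qquad\text{and}\qquad c\not\preceq e. \tag{2}$$

If $k\in\mathrm{Ant}[y]$, then $k\preceq y\prec c$, contrary to $k\not\prec c$. So $k$ is a spouse of $y$ and is anterior to $v$. An edge $c\to k$ would make $y$ anterior to $k$. An edge $c\leftrightarrow k$ would give the inducing path $c\leftrightarrow k\leftrightarrow y\leftrightarrow v$. Hence $k\to c$. Since $k\not\prec c$, it follows that $c\preceq k$.

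By $(\star)$ and (I1), applied to $k\to c\leftrightarrow e$, we have $k\sim e$. Each possible edge gives a contradiction.

- If $k\to e$, then $c\preceq k\preceq e$, contrary to (2).
- If $e\to k$, then $e$ is anterior to its spouse $c$.
- If $e\leftrightarrow k$, then $c\leftrightarrow e\leftrightarrow k\leftrightarrow y\leftrightarrow v$ is an inducing path.

**Step 3: $Z\subseteq R(v)$.** Let $x\in Z_0\setminus Y$ lie outside $R(v)$. Since $U$ is a prefix set, $x$ is a descendant of a node of $Y$. Let $y$ be the last such node, and let $c$ be the first proper descendant of $y$ in $\mathrm{cl}(\{x,y\})$. Then $c\in\mathrm{Ant}[x]$, so $c\in U\setminus Y$.

Suppose that $c\not\sim y$. Then $c\not\sim_H y$ by (I1). The set $\mathrm{Sep}(c,y)\subseteq\mathrm{cl}(\{x,y\})$ contains an interior node of a directed path from $y$ to $c$, contrary to the choice of $c$. So $c$ is a child of $y$. By Step 2, $c\in C_y$, and therefore $x\notin Z$. ∎

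### B.4 Proof of Lemma 12

Suppose that there is an active path between $u$ and $v$ given $Z\setminus\{u,v\}$. At each collider outside this set, insert a detour along a shortest directed path to the set and back. Then pass to a subwalk from $u$ to $v$ that visits these two nodes only at its ends. The resulting walk lies in $\mathrm{Ant}[u,v]$, and an interior node is a collider on it exactly when it lies in $Z$.

Let $u=z_0,z_1,\dots,z_m=v$ be the successive visits of the walk to $Z$. The nodes next to $u$ and $v$ on the walk lie in $Z$ by hypothesis. So $m\ge2$, and $u\ast\!\!\to z_1$ and $v\ast\!\!\to z_{m-1}$ are edges of $\mathcal G$.

Call a pair $i<j$ *tight* if $z_l\in\mathrm{Ant}[z_i,z_j]$ for all $i<l<j$. We claim that a tight pair other than $(0,m)$ has $z_i=z_j$ or $z_i\sim z_j$. Every node of a walk is anterior to a collider or an endpoint. So the subwalk from $z_i$ to $z_j$ lies in $\mathrm{Ant}[z_i,z_j]$. Its non-colliders lie outside $Z$, and they connect $z_i$ to $z_j$ in the augmented graph of that set. If $z_i\ne z_j$, then by (F1) no subset of $Z$ separates them, so they are adjacent by hypothesis.

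Choose a shortest sequence $0=i_0<i_1<\dots<i_r=m$ with $r\ge2$ whose consecutive pairs are tight. One exists, since the full sequence qualifies.

Suppose that $r=2$. By symmetry, assume that $z_{i_1}\in\mathrm{Ant}[v]$. Tightness gives $z_{m-1}\in\mathrm{Ant}[v]$, contrary to $v\ast\!\!\to z_{m-1}$.

Suppose that $r\ge3$. No interior term $z_{i_t}$ is anterior to $z_{i_{t-1}}$ or $z_{i_{t+1}}$, since otherwise it could be dropped. So consecutive terms are distinct and adjacent, with arrowheads at all interior terms. Removing repetitions gives an inducing path between $u$ and $v$, contrary to (F2). ∎

### B.5 Proof of Lemma 13

We first show that, in every member of $[\mathcal G]$,
$$c\Rightarrow a\quad\text{implies}\quad c\in\mathrm{Ant}[a]\ \text{ and }\ a\notin\mathrm{Ant}[c]. \tag{3}$$
We argue by induction on the derivation. Transitivity preserves (3). In the other rule, $c\in\mathrm{Sep}(y,a)$, and $c\notin\mathrm{Ant}[y]$ by validity or by induction. Lemma 4 then gives $c\in\mathrm{Ant}[a]$.

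Suppose that also $a\in\mathrm{Ant}[c]$. Then $\mathrm{Ant}[a]$ is an undirected component that is disjoint from $\mathrm{Ant}[y]$ and has no edges to it. By (F1), $c$ could be deleted from $\mathrm{Sep}(y,a)$, a contradiction. This proves (3).

Consider an edge between $a$ and $c$ that has no arrowhead in the PAG. Some member of $[\mathcal G]$ has $a\in\mathrm{Ant}[c]$, and some member has $c\in\mathrm{Ant}[a]$. By validity, $a$ and $c$ lie in one class. By (3), they are not related by $\Rightarrow$. So the edge is open.

Now let $H$ be the skeleton. We show, along the list of Proposition 14, that every arrowhead $c\ast\!\!\to a$ of the PAG satisfies $a\not\preceq c$ or $c\Rightarrow a$.

- (A0) By $(\star)$, $a\not\preceq c$.
- (A1) We have $c\in\mathrm{Sep}(y,a)$. By induction, $c\not\preceq y$ or $y\Rightarrow c$. Hence $c\Rightarrow a$.
- (A2) Assume that $a\preceq c$. If $c\to z\ast\!\!\to a$, then $a\preceq z$, so $z\Rightarrow a$ by induction. Then $z\preceq c$, so $c\Rightarrow z$. If $c\ast\!\!\to z\to a$, then $z\preceq c$, so $c\Rightarrow z$. Then $a\preceq z$, so $z\Rightarrow a$. In both cases, $c\Rightarrow a$.
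- (A3) The non-collider $c$ lies in $P[y,y']$. By $(\star)$, $a$ does not. Hence $a\not\preceq c$.
- (A4) We have $c\preceq\gamma$. If $a\preceq c$, the whole collider path lies in $P[\theta,\gamma]$, contrary to $(\star)$.

So no edge with an arrowhead is open. ∎
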